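\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\vars}{\operatorname{vars}}

\title{A Randomized Polynomial-Time Convertibility Checker\\
for First-Order Definitions that Copy at Most Two Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convertibility checker must decide when to unfold a defined constant.
For some inputs every choice is bad: nonrecursive first-order definitions can have normal forms of doubly exponential size, which remain exponential under maximal sharing.
We show that a large class of such definitions need not be unfolded at all.
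If each definition copies at most two of its parameters, however many it has and however often it copies them, then convertibility is decidable in randomized polynomial time with one-sided error.
The checker evaluates each definition once, on random matrices.
Our contribution is the proof that matrices of polynomial dimension suffice.
The problem is also known as equality of nonlinear tree straight-line programs.
To our knowledge, the best published upper bound was \textsc{pspace}, already for definitions with two parameters.
The case of three or more copied parameters remains open.
\end{abstract}

\section{Introduction}\label{s:intro}

A proof assistant based on type theory identifies terms that differ only by computation.
Its kernel must therefore test whether two terms are \emph{convertible}.
One kind of computation is the replacement of a defined constant by its body.
A kernel that does this too eagerly builds huge terms, and a kernel that is too reluctant compares arguments that turn out to be irrelevant.

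Courant and Leroy~\cite{CL} treat this dilemma as proof search.
Their checker explores the possible unfoldings concurrently, and its running time is bounded by an exponential function of the size of the smallest proof.
A better search procedure could improve this bound, but it would not help when all proofs are long.
One would prefer a bound in terms of the input alone.
There is no feasible bound of this kind for higher-order terms~\cite{Statman,Nguyen}.
We ask whether there is one for the mechanism of definitions itself, that is, for nonrecursive first-order definitions.

This question has been studied in grammar-based compression, where such definitions are called \emph{tree straight-line programs}.
If no parameter is copied, equality is decidable in polynomial time~\cite{BLM,SS}.
The same holds if every definition has a single parameter~\cite{HJM,SPS}.
Both cases reduce to the comparison of compressed words.
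Busatto, Lohrey and Maneth~\cite{BLM} placed the general problem in \textsc{pspace}, and its complexity is a standing question~\cite{Lohrey}.
We know of no better published bound for definitions with two parameters.

Say that a definition \emph{copies} a parameter if that parameter occurs more than once in the normal form of its body.
Our result is the following.

\begin{theorem}\label{t:main}
Convertibility modulo nonrecursive first-order definitions, each of which copies at most two of its parameters, is in $\mathsf{coRP}$.
That is, a randomized algorithm runs in time polynomial in the size of the definitions and of the two terms, always accepts convertible terms, and rejects nonconvertible terms with probability at least $1/2$.
\end{theorem}

The number of parameters is unrestricted, and so is the number of copies.
The class contains both cases mentioned above, and all definitions with two parameters.
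The error probability can be reduced by repetition.
We do not settle the case of three or more copied parameters, and the bodies of our definitions contain no binders or pattern matching.

The algorithm interprets application as a random linear operation on vectors, in the manner of Gulwani and Necula~\cite{GN04}.
Their analysis needs a dimension logarithmic in the size of the normal form, which here is exponential in the size of the input.
We prove that a polynomial dimension is enough.

Section~\ref{s:intuitions} presents the difficulties on examples.
Section~\ref{s:poly} encodes normal forms as noncommutative polynomials, and Section~\ref{s:algo} gives the checker.
Sections~\ref{s:cancel} and~\ref{s:compare} prove the bound on the dimension, and Section~\ref{s:perf} derives the running time and the error probability.
Sections~\ref{s:related} and~\ref{s:concl} discuss earlier work and what remains to be done.

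\section{Intuitions on unfolding and fingerprints}\label{s:intuitions}

Let $f$ and $a$ be opaque, and consider the definitions
\begin{align*}
p_0(x) &:= f\,x\,x & p_{i+1}(x) &:= p_i(p_i(x))\\
q_0(x) &:= f\,x\,x & q_{i+1}(x) &:= q_i(q_i(q_i(q_i(x)))).
\end{align*}
The terms $p_{2n}(a)$ and $q_n(a)$ are convertible.
Their normal form has $4^n$ nested occurrences of $f$.
The two sides never share a defined constant, so the rule that compares the arguments of equal constants never applies.
Every derivation in the system of~\cite{CL} must go through all $4^n$ levels, whatever the order of unfolding.

A second parameter allows two values to be mixed repeatedly:
\begin{align*}
e_0(x,y) &:= f\,x\,y & e_{i+1}(x,y) &:= e_i(e_i(x,y),\,o_i(x,y))\\
o_0(x,y) &:= f\,y\,x & o_{i+1}(x,y) &:= o_i(e_i(x,y),\,o_i(x,y)).
\end{align*}
It also hides sharing.
Write $s^w$ for a constant that applies an opaque $s$ exactly $w$ times, defined by repeated doubling, and let
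\[
b_0(x,y) := f\,x\,y \qquad\qquad
b_{i+1}(x,y) := g\;b_i(s^{w_i}(x),y)\;b_i(x,y).
\]
In $b_n(a,s^w(a))$, some occurrence of $f$ has equal arguments if and only if $w$ is a subset sum of the $w_i$.
An efficient checker therefore cannot expect to know which subterms are equal.

Fingerprints need no such knowledge.
Choose numbers $L$ and $R$, and give an application $t\,u$ the value $Lt+Ru$.
Each definition becomes an affine function of its parameters, and its coefficients can be computed once.
However, $(c\,a)(b\,c)$ and $(c\,b)(a\,c)$ always receive the same value, because $LR=RL$.

Taking $L$ and $R$ to be matrices repairs this example, but no fixed dimension repairs all examples.
By the Amitsur--Levitzki theorem~\cite{AL}, some nonempty signed sum of distinct words of equal length in $L$ and $R$ vanishes on all $d\times d$ matrices.
Take a perfect tree with $a$ at the positive addresses, $b$ at the negative ones, and $c$ elsewhere.
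Exchanging $a$ and $b$ does not change its value.

To bound the dimension, we treat it as a budget.
Suppose that two different trees agree on all matrices of dimension $d$.
Then their children agree in dimension $d-1$, so descending one level costs one unit.
Cancelling a common context with a single variable costs nothing, however deep the context is.
We shall combine such moves to reach a contradiction at polynomial cost, although the trees have exponential depth.
These moves occur only in the analysis, and the checker never has to find them.

\section{Expressing normal forms with polynomials}\label{s:poly}

\subsection{The source language}

Expressions are given by
\[
e ::= x \mid a \mid e\cdot e \mid c(e_1,\dots,e_m).
\]
Here $x$ is a parameter, the dot is application, and $a$ is an \emph{atom}: an opaque constant, a constructor, or a free variable of the convertibility problem.
A defined constant $c$ always receives all its arguments.
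The input consists of definitions $c(x_1,\dots,x_m):=e$, each mentioning only its own parameters and earlier constants, followed by two expressions without parameters.

Unfolding all constants turns an expression into a \emph{tree}, that is, a binary tree whose leaves are atoms or variables.
This tree is its $\beta\delta$-normal form, so two expressions are convertible exactly when their trees are equal.
Which parameters are unused or copied can be computed in polynomial time, by counting occurrences up to two.

A tree is \emph{closed} if it has no variables, and a variable is \emph{repeated} in a tree if it occurs there at least twice.
The number of leaves of $T$ is $\size(T)$.
Addresses are words over $\{L,R\}$, and $T|_u$ is the subtree of $T$ at address $u$.
Substitutions map variables to trees and are written on the right.

\subsection{Programs}

A \emph{program} is a sequence of trees $A_1,\dots,A_n$, called \emph{lines}.
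Each line $A_i$ is a leaf, or $x\cdot y$ for distinct variables $x,y$, or a \emph{composite} $A_jW$.
In a composite, $j<i$ and the substitution $W$ maps each variable of $A_j$ to a line before $A_i$.

To translate the input into a program, go through the definitions in order and delete unused parameters, together with the corresponding arguments.
Then make one line for each subexpression, using one extra line $x\cdot y$ for applications.
Finally add the line $S\cdot T$, where $S$ and $T$ are the two closed trees to be compared.
The number $n$ of lines is linear in the size of the input.
After the deletions, the tree of any subexpression of a body is a subtree of the tree of that body.
So the hypothesis of Theorem~\ref{t:main} gives the following property:
\begin{equation}\tag{$*$}
\text{every line has at most two repeated variables.}
\end{equation}

Let $k\ge2$ bound the number of variables in a line.
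Let $\Sub_i$ be the set of subtrees of $A_i$, and let $\Sub$ be the union of the $\Sub_i$.
If $A_i=A_jW$, every member of $\Sub_i$ is of at least one of two kinds.
It is \emph{upper} if it equals $EW$ with $E\in\Sub_j$.
It is \emph{lower} if it is a subtree of one of the earlier lines $zW$.

\subsection{Polynomials and matrices}

Let $\Q\langle L,R\rangle$ be the ring of polynomials in two noncommuting indeterminates.
For a tree $T$ and an atom or variable $z$, let $T_z$ be the sum of the addresses of the leaves labelled $z$.
The family $[T]=(T_z)_z$ determines $T$.
For all substitutions $\sigma,\tau$,
\begin{equation}\label{e:subst}
[E\sigma]-[E\tau]=\sum_{z\in\vars(E)}E_z\,\bigl([z\sigma]-[z\tau]\bigr).
\end{equation}

For $d\ge1$, let $I_d$ be the ideal of polynomials that vanish on all pairs of rational $d\times d$ matrices.
Write $S\equiv_d T$ if $S_z-T_z\in I_d$ for every $z$.
This is an equivalence relation.
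By~\eqref{e:subst}, if $z\sigma\equiv_d z\tau$ for all variables $z$ of $E$, then $E\sigma\equiv_d E\tau$.

We use one theorem from ring theory.
Let $K$ be the field of rational functions over $\Q$ in $2d^2$ commuting indeterminates, and arrange these indeterminates into two $d\times d$ \emph{generic matrices}.
Evaluation at the generic matrices has kernel $I_d$.

\begin{theorem}[Amitsur~\cite{Amitsur}; see also~\cite{Rowen}]\label{t:amitsur}
The $\Q$-algebra generated by the generic matrices is contained in a subring $D_d$ of $M_d(K)$ that is a division ring.
\end{theorem}

\begin{lemma}\label{l:rules}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] $I_{d+1}\subseteq I_d$.
\item[(b)] A nonzero polynomial with nonnegative coefficients is not in $I_d$.
\item[(c)] If $S\equiv_d T$, then each atom or variable occurs equally often in $S$ and in $T$.
In particular the sizes agree, and if either tree is a leaf then $S=T$.
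\item[(d)] If $uv\in I_d$ and $u\notin I_d$, then $v\in I_d$.
\item[(e)] If $Lu+Rv\in I_{d+1}$, then $u,v\in I_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), pad the matrices with a zero row and column.
For (b) and (c), take both matrices to be the identity.
Part (d) follows from Theorem~\ref{t:amitsur}.
For (e), take $d\times d$ matrices $X,Y$ and a row vector $\lambda$, and evaluate at
\[
L=\begin{pmatrix}0&\lambda\\0&X\end{pmatrix},\qquad
R=\begin{pmatrix}0&0\\0&Y\end{pmatrix}.
\]
The upper right block of $Lu+Rv$ is $\lambda\,u(X,Y)$.
Hence $u\in I_d$, and symmetrically $v\in I_d$.
\end{proof}

We use (a) without mention.
To \emph{cancel} a factor means to apply (d), usually together with (b).

\section{Convertibility testing}\label{s:algo}

The checker takes a dimension $d$.
It draws a random prime $\pi$, of a length fixed in Section~\ref{s:perf}, and two random $d\times d$ matrices $L,R$ modulo $\pi$.
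For each line $A_i$ in order, and each atom or variable $v$, it computes the value of $(A_i)_v$ at these matrices.
This is immediate for leaves and for $x\cdot y$.
For a composite it uses
\[
(A_jW)_v=\sum_{z\in\vars(A_j)}(A_j)_z\,(zW)_v\;+\;
\begin{cases}(A_j)_v&\text{if $v$ is an atom,}\\0&\text{if $v$ is a variable.}\end{cases}
\]
It accepts if $S_a$ and $T_a$ have the same value for every atom $a$.

Equal trees are always accepted.
The following theorem says which dimension to use.

\begin{theorem}\label{t:sep}
Consider a program satisfying $(*)$, with $n$ lines and at most $k\ge2$ variables per line.
Let
\[
d=2+12\,k^2(k+1)\,n^3(n+1)^2 .
\]
If $S$ and $T$ are closed subtrees of $A_n$ and $S\equiv_d T$, then $S=T$.
\end{theorem}

We fix such a program for the next two sections, and put
\[
C=2k^2n(n+1),\qquad P=(k+1)\,nC.
\]

\section{Cancelling a defined constant}\label{s:cancel}

We first show that $E\sigma\equiv_d E\tau$ forces $\sigma$ and $\tau$ to agree in a slightly smaller dimension.
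For a composite $A_jW$, the obvious argument cancels $A_j$ and then $W$, which doubles the cost at every line.
We shall pay for only one of the two.
A $2\times2$ matrix decides which one.

\subsection{Stable intervals}

Suppose that $A_i=A_jW$, that $A_i$ has two repeated variables $x,y$, and that $A_j$ has two repeated variables $x',y'$.
In this situation define
\[
M_i=\begin{pmatrix}(x'W)_x&(x'W)_y\\(y'W)_x&(y'W)_y\end{pmatrix}.
\]
An interval of integers, all at least $2$, is \emph{stable} if each $M_i$ is invertible over $D_d$ either for all $d$ in the interval or for none.
We have no bound on the dimension at which $M_i$ becomes invertible.
It will be enough that this happens at most once.

\begin{lemma}\label{l:mono}
If $d\ge2$ and $M_i$ is invertible over $D_d$, then it is invertible over $D_{d+1}$.
\end{lemma}

\begin{proof}
At some pair of rational $d\times d$ matrices, $M_i$ evaluates to a matrix of rank $2d$.
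Padding with zeros gives a p of dimension $d+1$ at which the rank is at least $2d$.
If $M_i$ were singular over $D_{d+1}$, it would be a column times a row.
Its rank over the function field, and hence at every rational pair, would then be at most $d+1<2d$.
\end{proof}

\subsection{Extracting the arguments}

\begin{lemma}\label{l:one}
Suppose that $[d-2ki,\,d]$ is stable.
Let $E\in\Sub_i$, let $X$ be a nonempty subset of $\vars(E)$, and let $(\delta_z)_{z\in X}$ be polynomials such that
\[
\sum_{z\in X}E_z\delta_z\in I_d .
\]
Then $\delta_z\in I_{d-2ki}$ for some $z\in X$.
\end{lemma}

\begin{proof}
We first describe a \emph{pruning} procedure.
Suppose that $|X|\ge2$ and that some $w\in X$ occurs only once in $E$.
Let $u$ be the longest common prefix of the addresses of leaves labelled in $X$.
Then $E|_u=E_1\cdot E_2$, both children contain such leaves, and the sum equals
\[
u\Bigl(L\sum_{z\in X}(E_1)_z\delta_z+R\sum_{z\in X}(E_2)_z\delta_z\Bigr).
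\]
Cancel $u$ and apply Lemma~\ref{l:rules}(e).
We may then replace $E$ by the child without $w$, restrict $X$ to the variables of that child, and decrease $d$ by one.
After fewer than $k$ such steps, either $X$ is a singleton or all its members are repeated in $E$.

Now argue by induction on $i$.
After pruning, the sum lies in $I_{d-k}$.
If $X=\{z\}$, cancel $E_z$.
Otherwise, by $(*)$, $X=\{x,y\}$ is the set of repeated variables of $A_i$.
In particular $A_i$ is a composite $A_jW$.
If $E$ is lower, apply the induction hypothesis.

So let $E=E'W$ with $E'\in\Sub_j$.
Let $X'$ be the set of variables $z$ of $E'$ such that $zW$ contains $x$ or $y$, and put
\[
\delta'_z=(zW)_x\delta_x+(zW)_y\delta_y .
\]
Then $\sum_{z\in X'}E'_z\delta'_z\in I_{d-k}$.
Prune again, keeping the names $E'$ and $X'$.
The resulting sum lies in $I_e$, where $e=d-2k$.

If $X'=\{z\}$, cancellation gives $\delta'_z\in I_e$.
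We conclude by the induction hypothesis for the line $zW$ and the set $X\cap\vars(zW)$.
Otherwise $X'=\{x',y'\}$ is the set of repeated variables of $A_j$, and
\[
r\,M_i\begin{pmatrix}\delta_x\\ \delta_y\end{pmatrix}=0\ \text{ in }D_e,
\qquad\text{where } r=(E'_{x'},\,E'_{y'}).
\]

\emph{Suppose that $M_i$ is singular over $D_e$.}
By Lemma~\ref{l:rules}(b), the row $rM_i$ and both rows of $M_i$ are nonzero over $D_e$.
Hence $rM_i$ is a nonzero left multiple of the first row of $M_i$.
It follows that $\delta'_{x'}\in I_e$, and we conclude as in the singleton case.

\emph{Suppose that $M_i$ is invertible over $D_e$.}
Put $e'=d-2ki$.
The induction hypothesis for $A_j$ places one of $\delta'_{x'},\delta'_{y'}$ in $I_{e'}$.
Cancellation then places the other there too.
By stability, $M_i$ is invertible over $D_{e'}$, so $\delta_x,\delta_y\in I_{e'}$.
\end{proof}

\begin{proposition}\label{p:cancel}
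Let $E\in\Sub$ and $d\ge C+2$.
If $E\sigma\equiv_d E\tau$, then $z\sigma\equiv_{d-C}z\tau$ for every variable $z$ of $E$.
\end{proposition}

\begin{proof}
Divide $[d-C,\,d]$ into $n+1$ consecutive intervals of length $2k^2n$, which overlap only at their endpoints.
By Lemma~\ref{l:mono}, each $M_i$ spoils at most one of them, so one is stable.
Fix an atom or variable $v$, and put $\delta_z=(z\sigma)_v-(z\tau)_v$.
By~\eqref{e:subst}, $\sum_zE_z\delta_z\in I_d$.
Starting at the top of the stable interval, apply Lemma~\ref{l:one} repeatedly.
Each application costs at most $2kn$ and lets us delete one summand.
There are at most $k$ summands.
\end{proof}

\section{Comparing different constants}\label{s:compare}

Proposition~\ref{p:cancel} concerns two instances of the same tree.
In general, the two sides of a comparison are divided into definitions in unrelated ways.
We use the definitions on one side as a guide to the other side.

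\subsection{Following one side}

When comparing $E\sigma$ with $T$, call an address $p$ of $E$ \emph{$e$-close} if it is also an address of $T$ and $(E\sigma)|_u\equiv_e T|_u$ for every prefix $u$ of $p$, including $p$ itself.
Proposition~\ref{p:cancel} has the following consequence, for $E\in\Sub$ and $d\ge C+2$:
\begin{equation}\label{e:close}
\text{if $E\sigma\equiv_dT$ and $T$ is an instance of $E$, then all addresses of $E$ are $(d-C)$-close.}
\end{equation}
An \emph{$e$-conflict} is a pair of $e$-close addresses $p,q$ such that $E|_p=E|_q$ and $T|_p\ne T|_q$.

\begin{lemma}\label{l:guide}
Let $E\in\Sub_i$ and $d\ge iC+2$.
If $E\sigma\equiv_dT$, then $T$ is an instance of $E$ or there is a $(d-iC)$-conflict.
\end{lemma}

\begin{proof}
By induction on $i$.
If $E$ is a leaf or $x\cdot y$, then $T$ is an instance of $E$, by Lemma~\ref{l:rules}(c).
Let $A_i=A_jW$, so that $i\ge2$.
The induction hypothesis covers lower subtrees, so assume $E=E'W$ with $E'\in\Sub_j$.

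Apply the induction hypothesis to $E'$ and the substitution $W\sigma$.
A conflict for $E'$ is also a conflict for $E$.
Otherwise $T=E'\tau$ for some $\tau$, and all addresses of $E'$ are $(d-C)$-close by~\eqref{e:close}.
In particular $(zW)\sigma\equiv_{d-C}z\tau$ for each variable $z$ of $E'$.

Apply the induction hypothesis to each of these lines $zW$.
If one of them has a conflict, prefix its two addresses with an address of $z$ in $E'$.
This gives a $(d-iC)$-conflict for $E$.
Otherwise each $z\tau$ is an instance of $zW$, and by~\eqref{e:close} all addresses of $E$ are $(d-2C)$-close.
The tree $T$ is then obtained from $E$ by replacing each variable occurrence with some tree.
If two occurrences of the same variable receive different trees, they form a conflict.
If not, $T$ is an instance of $E$.
\end{proof}

Say that a pair $(E,F)$ \emph{collides at $d$ under $\sigma$} if $E\sigma\equiv_dF\sigma$ and $E\sigma\ne F\sigma$.
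The next lemma moves a collision into one of its two sides, unless it reaches a variable first.

\begin{lemma}\label{l:step}
Let $E,F\in\Sub$ collide at $d\ge P+2$ under $\sigma$.
Then there are a subtree $E'$ of $E$ or $F$, and a subtree $F'$ of $F$, which collide at $d-P$ under $\sigma$ and satisfy one of the following:
\begin{enumerate}
\item[(1)] $E'$ or $F'$ is a variable;
\item[(2)] $E'$ is also a subtree of $F$, and all variables of $E'$ and $F'$ are repeated in $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the statement with $(m+1)nC$ in place of $P$, by induction on the number $m\le k$ of variables of $F$.
Put $T=F\sigma$ and $e=d-nC$.

Consider an $e$-close address $p$ with $(E\sigma)|_p\ne T|_p$.
If $p$ is an address of $F$, then $(E|_p,F|_p)$ collides at $e$.
If it is not, some proper prefix $u$ of $p$ is the address of a variable in $F$.
Then $(E|_u,F|_u)$ collides at $e$ and satisfies~(1).

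Now apply Lemma~\ref{l:guide}.
If $T$ is an instance of $E$, it differs from $E\sigma$ at the address of some variable of $E$.
That address is $e$-close by~\eqref{e:close}, and the preceding paragraph gives~(1).

Otherwise there is an $e$-conflict $p,q$.
The trees $T|_p$ and $T|_q$ are distinct, and both are $\equiv_e$-equivalent to $(E|_p)\sigma$.
At least one of them differs from $(E|_p)\sigma$, say $T|_p$.
As above, we may assume that $p$ is an address of $F$ and that $(E|_p,F|_p)$ collides at $e$.

If $q$ is not an address of $F$, then $T|_q$ is a proper subtree of $w\sigma$ for some variable $w$ of $F$.
Since $\size(T|_p)=\size(T|_q)$, the tree $F|_p$ does not contain $w$.
Apply the induction hypothesis to $(E|_p,F|_p)$.

If $q$ is an address of $F$, then $(F|_p,F|_q)$ collides at $e$.
Either this pair satisfies~(2), or one of its sides contains a variable $w$ that occurs only once in $F$.
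Neither of $p,q$ is a prefix of the other, because they are distinct and $E|_p=E|_q$.
So the other side does not contain $w$.
Apply the induction hypothesis with that side in the role of $F$.
\end{proof}

\subsection{From collisions to bindings}

Let $(E,F)$ collide under $\sigma$.
We say that it \emph{yields a binding $(z,H)$ at $e$} if $z$ is a variable, each of $z$ and $H$ is a subtree of $E$ or of $F$, and $(z,H)$ collides at $e$ under $\sigma$.
By comparing sizes, $H$ does not contain $z$.
The binding is \emph{closed} if $H$ is closed.
A pair of closed trees cannot yield any binding.

Put
\[
c_i=2Pi,\qquad \Lambda_0=2,\qquad \Lambda_i=\Lambda_{i-1}+6c_i .
\]

\begin{proposition}\label{p:bind}
Let $E,F\in\Sub_i$, and suppose that all their variables are repeated in $A_i$.
If $(E,F)$ collides at $d\ge\Lambda_i$ under $\sigma$, then it yields a binding at $d$, or a closed binding at $d-c_i$.
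\end{proposition}

The first alternative loses no dimension.
The second has a cost, but it will be paid at most once in each induction step.

\begin{proof}
By induction on $i$.
If $A_i$ is not composite, it has no repeated variable and at most one closed subtree, so there is nothing to prove.
Let $A_i=A_jW$, and write $c=c_i$ and $B=\Lambda_{i-1}+c$.
Thus $\Lambda_i=B+5c$.

\medskip\noindent\textbf{Step 1: one side lies in an earlier line.}
\emph{Let $E\in\Sub$ and $F\in\Sub_h$, with $h<i$, collide at $e\ge\Lambda_{i-1}+P$.
They yield a binding at $e-P$, or a closed binding at $e-P-c_{i-1}$.
If $F$ is closed, they yield a closed binding at $e-P$.}

Apply Lemma~\ref{l:step}.
Alternative~(1) is a binding, and it is closed if $F$ is.
In alternative~(2), apply the induction hypothesis for $A_h$.
If $F$ is closed, that hypothesis shows that alternative~(2) cannot occur.

\medskip\noindent\textbf{Step 2: a version with a loss.}
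\emph{Let any two members of $\Sub_i$ collide at $e\ge B$, under any substitution $\sigma$.
They yield a binding at $e-2P$, or a closed binding at $e-c$.}

If one of them is lower, use Step~1.
Otherwise they are $E'W$ and $F'W$, where $E',F'\in\Sub_j$ collide under $W\sigma$.
Step~1 gives a binding $(z,H)$ for $(E',F')$.
Then $zW$ and $HW$ are subtrees of the original pair, and they collide under $\sigma$ at the same dimension as this binding.

If that dimension is $e-P$, apply Step~1 again, with the earlier line $zW$ in the role of $F$.
If $H$ is closed and the dimension is $e-P-c_{i-1}$, apply the last assertion of Step~1, with $HW=H\in\Sub_j$ in the role of $F$.
Since $c=c_{i-1}+2P$, this proves Step~2.

In particular, every collision in $\Sub_i$ at $e\ge B$ yields a binding at $e-c$, and
\begin{equation}\label{e:closed}
\text{no two closed members of $\Sub_i$ collide at any $e\ge B$.}
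\end{equation}

\medskip\noindent\textbf{Step 3: removing the loss.}
Let $E,F,\sigma,d$ be as in the proposition, and apply Step~2.
If the resulting binding is closed, we are done.
Otherwise, by $(*)$, the variables of $E$ and $F$ can be named $x$ and $y$ so that the binding is $(x,G)$ with $\vars(G)=\{y\}$.

For a tree $Y$, define the substitution
\[
\theta_Y:\quad x\mapsto G[y:=Y],\qquad y\mapsto Y,
\]
and put $Y_0=y\sigma$.
The substitutions $\sigma$ and $\theta_{Y_0}$ agree on $y$, and $x\sigma\equiv_{d-c}x\theta_{Y_0}$.
There are two cases.

\medskip\noindent\emph{Case I: $E\theta_{Y_0}=F\theta_{Y_0}$.}
Put $U=E_x-F_x$.
By~\eqref{e:subst},
\[
[E\sigma]-[F\sigma]=U\,\bigl([x\sigma]-[G\sigma]\bigr),
\]
so $U\ne0$.
We show that $U\notin I_d$.
Cancelling $U$ then makes $(x,G)$ a binding at $d$, as required.

If $E\theta_y=F\theta_y$, put $Y=y$.
Otherwise put $Y=Y_0$, and consider a topmost address at which the labels of $E\theta_y$ and $F\theta_y$ differ.
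Substituting $Y_0$ for $y$ makes these trees equal.
So at that address one has $y$, and the other has a tree that cannot contain $y$ and therefore equals $Y_0$.
Since $G$ contains $y$, every closed subtree of $E\theta_y$ or $F\theta_y$ is a subtree of $E$, $F$ or $G$.
Hence $Y$ is either $y$ or a closed member of $\Sub_i$, and in both cases $E\theta_Y=F\theta_Y$.

Let $\rho$ map $y$ to $Y$ and fix $x$.
By~\eqref{e:subst},
\[
[E\rho]-[F\rho]=U\,\bigl([x]-[G\rho]\bigr).
\]
The $x$-component of this difference is $U$, which is nonzero.
So if $U\in I_d$, then $(E,F)$ collides at $d$ under $\rho$, and by Step~2 it yields a binding $(z,H)$ at $d-c$.
By Lemma~\ref{l:rules}(c), $z\rho$ is not a leaf, so $z=y$ and $Y$ is closed.
The same lemma shows that $H$ does not contain $x$.
Nor does it contain $y$.
Thus $(Y,H)$ contradicts~\eqref{e:closed}.

\medskip\noindent\emph{Case II: $E\theta_{Y_0}\ne F\theta_{Y_0}$.}
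Then $(E,F)$ collides at $d-c$ under $\theta_{Y_0}$.
We need the following claim.

\begin{quote}
If $(E,F)$ collides at $e\ge B+c$ under $\theta_Y$, for any tree $Y$, then some closed subtree $Z$ of $E$ or $F$ satisfies $Y\equiv_{e-2c}Z$ and $Y\ne Z$.
\end{quote}

To prove it, take the binding $(z,H)$ at $e-c$ given by Step~2.
Suppose that $z=y$.
If $H$ contained $x$, we would have
\[
\size(Y)=\size(H\theta_Y)\ge\size(G[y:=Y])\ge\size(Y).
\]
This forces $H=x$ and $G=y$, so that $H\theta_Y=Y$, which is not a collision.
Hence $H$ is closed, and we take $Z=H$.
Suppose instead that $z=x$.
Then $(G,H)$ collides at $e-c$ under $\theta_Y$, and its only variable is $y$.
By Step~2 it yields a binding $(y,Z)$ at $e-2c$, and $Z$ must be closed.
This proves the claim.

Applied to $Y_0$, the claim gives a closed subtree $Z\ne Y_0$ with $Y_0\equiv_{d-3c}Z$.
It follows that $E\theta_Z\equiv_{d-3c}F\theta_Z$.
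If these two trees were different, the claim would give a closed $Z'$ that collides with $Z$ at $d-5c\ge B$, contradicting~\eqref{e:closed}.
So $E\theta_Z=F\theta_Z$.

Put $V=(E\theta_y)_y-(F\theta_y)_y$.
By~\eqref{e:subst}, for every tree $Y$,
\[
[E\theta_Y]-[F\theta_Y]=V\,\bigl([Y]-[Z]\bigr).
\]
Taking $Y=Y_0$ shows that $V\ne0$.
If $V$ were in $I_{d-c}$, taking $Y=y$ would give a collision at $d-c$.
The claim would then make the leaf $y$ equivalent to a different tree, which is impossible.
So we can cancel $V$ in the equation for $Y_0$, and obtain $Y_0\equiv_{d-c}Z$.
Thus $(y,Z)$ is a closed binding at $d-c$ under $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sep}]
The stated dimension is $\Lambda_n=2+6Pn(n+1)$.
A pair of closed trees yields no binding, so by Proposition~\ref{p:bind} it cannot collide at $\Lambda_n$.
\end{proof}

\section{Performance analysis}\label{s:perf}

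\begin{proof}[Proof of Theorem~\ref{t:main}]
Run the checker with the dimension $d=O(k^3n^5)$ of Theorem~\ref{t:sep}.
It performs $O(kn^2)$ additions and multiplications of $d\times d$ matrices modulo $\pi$.

Suppose that $S\ne T$.
By Theorem~\ref{t:sep}, $S_a-T_a\notin I_d$ for some atom $a$.
So some entry of its value at the generic matrices is a nonzero integer polynomial $h$ in $2d^2$ commuting indeterminates.
The height of a composite is at most twice the greatest height of an earlier line, so all heights are at most $H=2^n$.
Hence $h$ has degree at most $H$, and its coefficients have absolute value at most $2(2d)^H$.

A fixed nonzero coefficient of $h$ therefore has at most $1+H\log_2(2d)$ prime factors, whereas there are $\Omega(2^b/b)$ primes with $b$ bits.
Take $b=2(n+\lceil\log_2d\rceil)+b_0$ for a large enough constant $b_0$.
Then a uniformly random $b$-bit prime $\pi$ divides that coefficient with probability at most $1/8$.
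If it does not, the Schwartz--Zippel lemma~\cite{Schwartz} shows that $h$ vanishes at the random matrices with probability at most $H/\pi\le1/8$.

To find $\pi$, test $O(b)$ random $b$-bit integers for primality, and accept the input if none is prime.
This last event can also be given probability at most $1/8$.
The total error is below $1/2$, and the running time is polynomial.
\end{proof}

Without hypothesis $(*)$, a rejection by the checker is still always correct.
The general guarantee for acceptance is the logarithmic bound of Gulwani and Necula~\cite{GN04}, which has a short proof in our notation.

\begin{proposition}\label{p:log}
For arbitrary trees, if $S\equiv_dT$ and $S\ne T$, then $\size(S)\ge2^d$.
\end{proposition}

\begin{proof}
By induction on $d$ and then on size.
Neither tree is a leaf, which settles $d=1$.
Let $d>1$, and write $S=S_1\cdot S_2$ and $T=T_1\cdot T_2$.
If $S_1=T_1$, cancelling $R$ gives $S_2\equiv_dT_2$ with $S_2\ne T_2$.
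The case $S_2=T_2$ is symmetric.
Otherwise both pairs of children differ, and both agree in dimension $d-1$ by Lemma~\ref{l:rules}(e).
\end{proof}

For the first example of Section~\ref{s:intuitions}, this bound calls for a dimension of about $4^n$.
Theorem~\ref{t:sep} calls for a polynomial one.

\section{Related work}\label{s:related}

\subsection{Convertibility checking}

The algorithm of Courant and Leroy~\cite{CL} applies to all $\lambda$-terms with defined constants, and its cost is measured against the smallest proof.
Ours applies to a fragment, and its cost is measured against the input.
The fragment contains the last of their benchmarks, a tower of nested unary definitions on which their full checker is much slower than Rocq.
Condoluci, Accattoli and Sacerdoti Coen~\cite{CAS} compare terms with shared subterms in linear time.
Definitions with parameters share contexts as well, and they can be exponentially more succinct.

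\subsection{Compressed words and trees}

Equality of compressed words is decidable in polynomial time~\cite{Plandowski,HJM}, and it has recently been placed in $\mathsf{NC}$~\cite{LN}.
Definitions that copy nothing reduce to this problem through a traversal of the tree~\cite{BLM,SS}.
Definitions with one parameter reduce to it through unique factorization of contexts~\cite{HJM,SPS}.
These algorithms are deterministic, whereas ours is not.
Schulze Frielinghaus, Petter and Seidl~\cite{SPS} note the lack of a polynomial equality test for nonlinear programs in their work on interprocedural analysis.

\subsection{Algebraic methods}

The idea of giving uninterpreted functions random linear meanings is due to Gulwani and Necula~\cite{GN04}.
Their interprocedural analysis~\cite{GN05} handles unary function symbols.
Bogdanov and Wee~\cite{BW} test noncommutative polynomials on random matrices whose dimension is proportional to the degree.
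Arvind, Joglekar, Mukhopadhyay and Raja~\cite{AJMR} show that a dimension logarithmic in the number of monomials suffices.
Both bounds are exponential for our polynomials.

Representing deterministic behaviours by vectors of noncommutative series is central to S\'enizergues's work on pushdown automata~\cite{Senizergues}.
The passage from $\sigma$ to $\theta_{Y_0}$ in Step~3 replaces a subterm by an approximately equal one.
It resembles the balancing steps in that work and in Jan\v{c}ar's~\cite{Jancar}.
Their approximation is agreement up to a given depth, while ours is agreement up to a given dimension.
The latter is what makes Lemma~\ref{l:rules}(d) available without loss.

\section{Conclusions and further work}\label{s:concl}

For nonrecursive first-order definitions that copy at most two parameters, convertibility can be tested in randomized polynomial time without any choice of unfolding.
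We have not implemented the checker or mechanized the proof.
The dimension that we prove is far too large for practice, and we have not tried to optimize it.
A kernel would also have to take account of the direction of the error.
A rejection comes with a short certificate, namely the prime and the two matrices, but an acceptance is only probably correct.

The main open problem is to allow more copied parameters.
Hypothesis $(*)$ is used in two ways.
In Lemma~\ref{l:one}, a nonzero $2\times2$ matrix has rank one or full rank, so one recursive call is enough.
In Proposition~\ref{p:bind}, a binding leaves a single variable, so any further binding is closed.
With three copied parameters, both arguments meet an intermediate case.
We also do not know whether randomness can be removed from Theorem~\ref{t:main}.

\end{document}
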